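# How Much Can Task Heterogeneity Help Overfitted Meta Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized MAML and iMAML fit their meta training data exactly, and known bounds on their excess risk worsen as the task covariances become more heterogeneous. We show that heterogeneity can instead reduce overfitting, and we determine by how much. Consider meta linear regression with Gaussian tasks whose average covariance has a power-law spectrum, so that identical task covariances leave a constant excess risk. Suppose that the eigenvalues of each task may deviate from those of the average by a relative amount $\nu<1$. With at least four validation samples per task, the smallest possible limiting excess risk is of order $1/\log\frac1{1-\nu}$ as $\nu\to1$, and benign overfitting becomes possible exactly at $\nu=1$. Four is the exact threshold for this law. With three validation samples the risk is at least of order $1/\sqrt{\log\frac1{1-\nu}}$. With one or two it stays above a constant, however heterogeneous the tasks are.

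## 1 Introduction

Gradient-based meta learning uses many tasks to find an initial model that adapts to a new task from a few samples. MAML [1] adapts by a gradient step, and iMAML [2] adapts by solving a regularized problem. When the model has more parameters than there are samples in all tasks together, meta training fits the noise in the validation labels exactly.

Chen, Lu and Chen [3] studied when this overfitting is benign in meta linear regression. They measure data heterogeneity by
$$\mathbb V=\max_{i,m}\frac{|\lambda_i-\lambda_{m,i}|}{\lambda_i},$$
where $\lambda_{m,i}$ and $\lambda_i$ are the eigenvalues of the covariance of task $m$ and of the average covariance. Their variance bound is the single-task bound multiplied by $1+\mathbb V$ [3, Corollary 1]. From this bound and from simulations with randomly rescaled tasks, they conclude that heterogeneity makes harmful overfitting more likely.

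An upper bound does not show that heterogeneity must hurt. Moreover, $\mathbb V$ compares only eigenvalues, so the tasks may have very different eigenvectors. This leads to our question:

> *For a given decay of the average covariance, can heterogeneity lower the excess risk of an interpolating meta learner, and by how much?*

### 1.1 Prior art

**Benign overfitting analysis.** Bartlett et al. [4] characterized benign overfitting for features with independent subGaussian coordinates; see also [5]. For a fixed covariance with eigenvalues $i^{-a}\log^{-\beta}(i+1)$, their condition requires $a=1$. Mallinar et al. [6] derived the limiting excess risk $(a-1)\sigma^2$ for eigenvalues $i^{-a}$ from an approximate risk formula, and called this behavior tempered. Bounds for kernels with dependent features appear in [7, 8]. Consistent interpolation can also be obtained by changing the kernel with the sample size [9], or by a local averaging rule that spreads its weight over many scales [10]. Our construction shares this use of many scales, but keeps the minimum-norm rule and one fixed distribution.

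**Overparameterized meta learning.** Besides [3], the minimum-norm MAML solution has been analyzed for isotropic features [11, 12], and the SGD solution in [13]. These works do not determine how small the risk can be at a given level of covariance heterogeneity.

**Interpolation with heterogeneous data.** The closest results concern distribution shift. Song et al. [14] show that pooling a source population whose covariance differs from the target's can lower the target risk. Mallinar et al. [15] identify beneficial shifts between training and test data. Liu and Xia [16] study the concatenation of heterogeneous feature blocks. In our setting, training and test tasks have the same distribution, and we optimize over all such distributions.

### 1.2 This work

**Technical challenges.**

**T1)** A lower bound must cover arbitrary task eigenvectors. The pooled features then lack independent coordinates, so the lower bound of [4] does not apply.

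**T2)** In our construction, every small group of similar tasks passes through its own interpolation threshold. Its expected variance must stay bounded there, uniformly in the spectral gaps.

**T3)** When $\mathbb V<1$, every task has an infinite spectral tail, and adaptation couples this tail to the other features.

**Contributions.**

**C1)** With $N_{\rm va}\ge4$ validation samples per task, we prove matching upper and lower bounds on the best limiting risk at heterogeneity $\nu$.

**C2)** We prove that this law fails for every $N_{\rm va}\le3$.

**C3)** We cover MAML with any step size, iMAML with any regularization weight, and pooled empirical risk minimization (ERM).

*Table 1: Best limiting excess risk for a power-law average spectrum, with $L_\nu=\log\frac e{1-\nu}$.*

| Work | Task covariances | $N_{\rm va}$ | Result |
|---|---|---|---|
| [4] | single task | – | bounded away from zero |
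| [3] | heterogeneous | any | benign overfitting condition fails |
| Theorem 1 | $\mathbb V\le\nu$, $\nu\uparrow1$ | $\ge4$ | $\Theta(1/L_\nu)$ |
| Theorem 2 | $\mathbb V\le\nu<1$ | $3$ | $\Omega(1/\sqrt{L_\nu})$ |
| Theorem 2 | arbitrary | $1,2$ | $\Omega(1)$ |

## 2 Problem Formulation and Methods

**Problem setup.** We observe $M$ i.i.d. tasks with inputs in $\ell^2$. Task $m$ has $N_{\rm tr}\ge1$ training samples and $N_{\rm va}\ge1$ validation samples. Its $N=N_{\rm tr}+N_{\rm va}$ inputs form the rows of $X_m$, training rows first, and its labels form $y_m$. The per-task sample sizes are fixed, and $M\to\infty$.

**Methods.** Both methods adapt an initial parameter $\theta$ to
$$\mathcal A(\theta,\mathcal D^{\rm tr}_m)=\theta-X_m^{{\rm tr}\top}H_m(X_m^{\rm tr}\theta-y_m^{\rm tr}).$$
For MAML with step size $\alpha\in\mathbb R$, $H_m=(\alpha/N_{\rm tr})I$, and $\alpha=0$ gives ERM. For iMAML with weight $\gamma>0$, $H_m=(X_m^{\rm tr}X_m^{{\rm tr}\top}+\gamma N_{\rm tr}I)^{-1}$. Define
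$$B_m=[-X_m^{\rm va}X_m^{{\rm tr}\top}H_m,\ I],\qquad J_m=I-X_m^{{\rm tr}\top}H_mX_m^{\rm tr},\qquad \tilde X_m=B_mX_m=X_m^{\rm va}J_m .$$
The validation residual after adaptation is $B_m(X_m\theta-y_m)$, so the meta training objective is
$$\mathcal L(\theta)=\frac1M\sum_{m=1}^M\|B_m(X_m\theta-y_m)\|^2 .$$
The meta testing objective $\mathcal R(\theta)$ is the expected squared error on a new task after adaptation with $N_{\rm tr}$ samples, as in [3, Eq. (2)]. The excess risk is $\mathcal E(\theta)=\mathcal R(\theta)-\min\mathcal R$.

## 3 Main Results: The Benefit of Task Heterogeneity

### 3.1 Meta linear regression setting

Task $m$ has a random covariance $Q_m$ and a random parameter $\theta_m^\star$, and its labels are $y=x^\top\theta_m^\star+\epsilon$. Let $Q=\mathbb EQ_m$. Let $\lambda_i$ and $\lambda_{m,i}$ be the eigenvalues of $Q$ and $Q_m$ in decreasing order.

**Assumption 1 (Overparameterized model).** For every $M$, the rows of $\tilde X_1,\dots,\tilde X_M$ are almost surely linearly independent.

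**Assumption 2 (Gaussian data).** Given the task, the inputs are i.i.d. $\mathcal N(0,Q_m)$. The noise is i.i.d., centered and independent of everything else, with variance $\sigma^2>0$.

**Assumption 3 (Data covariance).** $\operatorname{Tr}Q_m\le1$, and $\lambda_i\asymp i^{-a}$ for a given $a>1$. The implied constants may depend on the task distribution.

**Assumption 4 (Task parameter).** $\theta_m^\star$ is independent of $Q_m$, with mean $\theta_0$ and $\mathbb E\|\theta_m^\star-\theta_0\|^2=R^2<\infty$.

**Definition 1 (Minimum-norm solution).** Let $\hat\theta_M$ be the minimizer of $\mathcal L$ with the least norm, and let $E_M=\mathbb E\,\mathcal E(\hat\theta_M)$.

**Proposition 1 (Excess risk).** *Let $\Sigma_m=J_mQ_mJ_m$ and $W=\mathbb E\Sigma_m$. Then $\mathcal E(\theta)=\|\theta-\theta_0\|_W^2$ and $W\preceq\kappa Q$, where $\kappa=2+6\alpha^2$ for MAML and $\kappa=2+2/\gamma$ for iMAML.*

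**Definition 2 (Best risk at a given heterogeneity).** Let $\mathbb V$ be the essential supremum of $\sup_i|\lambda_i-\lambda_{m,i}|/\lambda_i$. Define
$$\Phi(\nu)=\inf\ \limsup_{M\to\infty}E_M ,$$
where the infimum is over all distributions of $Q_m$ that satisfy Assumptions 1–4 and $\mathbb V\le\nu$. The laws of the noise and of $\theta_m^\star$ are fixed.

### 3.2 Main results

The constants $c,C>0$ may change from line to line. They depend only on $a$, $N_{\rm tr}$, $N_{\rm va}$ and $\alpha$ or $\gamma$. Recall that $L_\nu=\log\frac e{1-\nu}$.

**Theorem 1 (Logarithmic law).** *Let $N_{\rm va}\ge4$. There is $\nu_0<1$ such that, for $\nu_0\le\nu<1$,*
$$\frac{c\,\sigma^2}{L_\nu}\ \le\ \Phi(\nu)\ \le\ \frac{C(\sigma^2+R^2)}{L_\nu}.$$
*The lower bound holds for all $0\le\nu<1$ and all $N_{\rm va}\ge1$.*

**Theorem 2 (Four validation samples are needed).**

1. *If $N_{\rm va}=3$, then $\Phi(\nu)\ge c\,\sigma^2/\sqrt{L_\nu}$ for $0\le\nu<1$.*
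2. *If $N_{\rm va}\le2$, then $\Phi(\nu)\ge c_0(a-1)\sigma^2$ for all $\nu\in[0,\infty]$, where $c_0>0$ is an absolute constant.*

**Corollary 1 (Benign overfitting).** *Let $N_{\rm va}\ge4$. A task distribution satisfying Assumptions 1–4 with $\mathbb V\le\nu$ and $E_M\to0$ exists if and only if $\nu\ge1$.*

**Remark 1.** Take a distribution that achieves the upper bound in Theorem 1, and replace every $Q_m$ by $Q$. The lower bound at $\nu=0$ then gives $\limsup E_M\ge c\sigma^2$. Thus removing the heterogeneity, with the average covariance unchanged, can raise the risk by an arbitrarily large factor.

**Remark 2.** For iMAML, and for MAML with $|\alpha|<1$, the weight matrix in [3] lies between two constant multiples of $Q$. Its effective ranks therefore satisfy $r_k\asymp k$, so $k^*\asymp MN$ and the benign overfitting condition of [3] fails. By Corollary 1, that condition is not necessary once tasks of finite rank are allowed.

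### 3.3 Examples and discussion

We now describe the distributions that achieve the upper bounds. Let $N_{\rm va}\ge4$, and fix an integer
$$r\ge(10a+16)N+41,\qquad r\equiv2\pmod{N_{\rm va}}.$$
Then
$$|jN_{\rm va}-r|\ge2\quad\text{for every integer }j.\tag{1}$$
Next fix a sufficiently large power of two $b$, with $b^{a-1}\ge3\cdot2^a$.

We organize the tasks in a tree. A node $v$ of *depth* $k$ is a $b$-adic subinterval of $[0,1)$ of length $b^{-k}$, and the root is $[0,1)$. Each node is partitioned into children of a common larger depth, which may depend on the node. Let $\beta_k$ be the total length of the nodes of depth $k$. Such nodes have weight $w_v=w_k$, where $w_0=1$ and $0<w_{k+1}\le w_k/3$.

Task $m$ draws $\omega_m$ uniformly from $[0,1)$. With orthonormal vectors $e_v$, set
$$\phi(\omega)=\sum_{v\ni\omega}\sqrt{w_v}\,e_v,\qquad Q_m\propto I_r\otimes\Big(\phi(\omega_m)\phi(\omega_m)^\top\oplus\varepsilon\operatorname{diag}(i^{-a})_{i\ge1}\Big),\tag{2}$$
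where $0\le\varepsilon\le1$. The proportionality constant is $[r(2+\sum_ii^{-a})]^{-1}$. We call the two summands the *tree block* and the *shared block*.

**Example 1 (Heterogeneity below one).** Let $\varepsilon>0$ and $w_k=b^{-(a-1)k}$, and let $D$ be a power of two. The children of the root have depth $D$. Divide them into $D$ equal groups, and give the nodes of group $g\in\{1,\dots,D\}$ children of depth $D+g$. Each later generation adds $D$ to the depth. Then $\beta_k=1/D$ for $k>D$.

**Example 2 (Heterogeneity one).** Let $\varepsilon=0$ and $w_k=k^ab^{-(a-1)k}$ for $k\ge1$. Below the root, the nodes containing $\omega$ have depths $\lfloor2^l(1+\omega)\rfloor$ for $l=0,1,\dots$. This defines a tree, because the $l$-th of these nodes determines the first $l+1$ binary digits of $\omega$. Here $\beta_k=2^{-\lfloor\log_2k\rfloor}\asymp1/k$.

**Proposition 2.** *Both examples satisfy Assumptions 1 and 3. Example 1 has $\mathbb V\le\max\{1/2,\,1-c\varepsilon\}$, and Example 2 has $\mathbb V=1$.*

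**Why heterogeneity helps.** An empty node transmits no noise, and a node with many tasks averages its noise. A node is costly only while it holds a few tasks, which happens when its depth is near $\log_bM$. In Example 1, only an $O(1/D)$ fraction of tasks has a node near any given depth.

**Why four samples.** A node with $j$ tasks solves $jN_{\rm va}$ equations in $r$ unknowns. The pseudoinverse of an $i\times r$ Gaussian matrix has infinite second moment exactly when $i\in\{r-1,r,r+1\}$. The multiples of $N_{\rm va}$ can avoid three consecutive integers only if $N_{\rm va}\ge4$.

## 4 Proof Outline

We state four lemmas and deduce the main results. The supplementary material proves the lemmas and propositions. Write $\tau_k(S)$ for the sum of all but the $k$ largest eigenvalues of $S$, and $\|\cdot\|_q$ for the Schatten $q$-norm.

**Lower bounds.** Let $P_M$ project onto the orthogonal complement of the rows of $\tilde X_1,\dots,\tilde X_M$. For an independent test task $0$, define
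$$t_M=\operatorname{Tr}(P_M\Sigma_0P_M),\qquad t'_M=\tau_1(P_M\Sigma_0P_M).$$
Both sequences are nonincreasing. They measure the part of the test task that the training tasks have not yet spanned.

**Lemma 1 (Bounds on the unspanned variance).** *For $k\ge1$, $\ \mathbb P\big(t_{200k}\ge400\kappa\,\tau_k(Q)\big)\le1/4$. If $\mathbb V\le\nu<1$ and $M\ge2$, then $t_M\ge t'_M\ge(1-\nu)\tau_{MN}(Q)$.*

**Lemma 2 (Cost of one task).** *Let $\psi(x)=\min\{x,\sqrt x\}$. There is an absolute constant $C_0$ such that:*

1. *$\mathbb E[1-t_M/t_{M-1}]\le2N_{\rm va}E_M/(\sigma^2M)$.*
2. *If $N_{\rm va}\le2$, then $\mathbb E\log(t_{M-1}/t_M)\le C_0E_M/(\sigma^2M)$.*
3. *If $N_{\rm va}=3$ and $\mathbb V<1$, then $\mathbb E\,\psi(\log(t'_{M-1}/t'_M))\le C_0E_M/(\sigma^2M)$.*

*Proof of the lower bound in Theorem 1, and of Theorem 2(1).* Let $K$ be the least integer with $K^{-(a-1)/2}\le e^{-2L_\nu}/(400\kappa)$. Since $\tau_k(Q)\asymp k^{1-a}$, infinitely many powers $M$ of $K$ satisfy
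$$\tau_{KMN}(Q)\le K^{-(a-1)/2}\tau_{MN}(Q).$$
For such an $M$, put $M'=200KMN$. By Lemma 1, with probability at least $3/4$, both $t_{M'}/t_M$ and $t'_{M'}/t'_M$ are at most $e^{-L_\nu}$. On this event,
$$\sum_{M<j\le M'}\Big(1-\frac{t_j}{t_{j-1}}\Big)\ge1-e^{-1},\qquad\sum_{M<j\le M'}\psi\Big(\log\frac{t'_{j-1}}{t'_j}\Big)\ge\sqrt{L_\nu},$$
because $1-e^{-x}$ and $\psi(x)$ are increasing and subadditive. Take expectations and apply parts 1 and 3 of Lemma 2. Both claims follow from $\sum_{M<j\le M'}1/j\le\log(200KN)\le CL_\nu$. ∎

*Proof of Theorem 2(2).* Fix $M$. By Assumption 1, $t_M>0$ almost surely, so $\mathbb P(t_M\ge\delta)\ge3/4$ for some $\delta>0$. As $k\to\infty$, Lemmas 1 and 2 give
$$\tfrac12(a-1)\log k-O(1)\le\mathbb E\log\frac{t_M}{t_{200k}}\le\frac{C_0}{\sigma^2}\log(200k)\sup_{j>M}E_j .$$
Divide by $\log k$, let $k\to\infty$, and then let $M\to\infty$. ∎

**Upper bounds.** We drop the normalizing constant in (2), which only rescales the parameters, $\alpha$ and $\gamma$ by constants. The matrix $O_m=(B_mB_m^\top)^{-1/2}B_m$ has orthonormal rows, and $\hat\theta_M$ is the least-norm solution of the equations $O_mX_m\theta=O_my_m$.

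Stack the matrices $O_mX_m$ into $X=[T,F]$, where $T$ is the tree block and $F$ is the shared block. Write $Q=Q_T\oplus\Lambda$ accordingly. Then
$$\hat\theta_M-\theta_0=-P_M\theta_0+X^\dagger\xi,\qquad \xi_m=O_m\big(X_m(\theta_m^\star-\theta_0)+\epsilon_m\big).$$
Given the inputs, $\xi$ is centered with covariance at most $(\sigma^2+R^2)\,\Xi$, where $\Xi=\operatorname{diag}[(1+\|X_m\|^2)I_{N_{\rm va}}]$.

We bound the bias as in [4]. Let $\hat W$ be the empirical second moment of the first rows of the $\tilde X_m$. Since $P_M\hat W=0$, the bias is at most $\|\theta_0\|^2\|W-\hat W\|_2$. These rows are i.i.d. with bounded fourth moment, so
$$E_M\le\frac{C\|\theta_0\|^2}{\sqrt M}+\kappa(\sigma^2+R^2)V_M,\qquad V_M=\mathbb E\|Q^{1/2}X^\dagger\Xi^{1/2}\|_2^2.\tag{3}$$

**Lemma 3 (Bound on the tree variance).** *Let $\mathcal T=Q_T^{1/2}T^\dagger\Xi^{1/2}$ and $x_k=Mb^{-k}$. Then*
$$\big(\mathbb E\|\mathcal T\|_2^2\big)^{1/2}\le C\sum_{k\ge0}\beta_k^{1/2}\min\{x_k^{1/2},x_k^{-1/4}\},\qquad\mathbb E\|\mathcal T\|_{5/2}^{5/2}\le CM^{-1/4}.$$

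**Lemma 4 (Bound on the effect of the shared block).** *In Example 1, if $\varepsilon\le c$, then*
$$\limsup_MV_M\le3\limsup_M\mathbb E\|\mathcal T\|_2^2+C\varepsilon^{1/(10a)}b^{(a-1)D}.$$

*Proof of the upper bound in Theorem 1.* Use Example 1 with $\varepsilon=C(1-\nu)$, so that $\mathbb V\le\nu$ by Proposition 2. Let $D$ be the largest power of two with $b^{(a-1)D}\le\varepsilon^{-1/(20a)}$. For $\nu$ near $1$, we have $D\ge cL_\nu$. Lemma 3 gives $\limsup\mathbb E\|\mathcal T\|_2^2\le C/D$. Lemma 4 then gives
$$\limsup_MV_M\le C/D+C\varepsilon^{1/(20a)}\le C/L_\nu,$$
and (3) completes the proof. ∎

*Proof of Corollary 1.* Theorem 1 excludes $\nu<1$. In Example 2 we have $V_M=\mathbb E\|\mathcal T\|_2^2$, which is $O(1/\log M)$ by Lemma 3. ∎

## 5 Conclusions and Limitations

Heterogeneous task covariances can reduce the excess risk of interpolating MAML and iMAML by an unbounded factor. With four or more validation samples per task, the best risk has order $1/\log\frac1{1-\mathbb V}$ as $\mathbb V\to1$. With one or two, no amount of heterogeneity brings it below a constant.

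We have not determined the order of $\Phi$ when $N_{\rm va}=3$. Theorem 2 separates this case from $N_{\rm va}\ge4$, but leaves open whether $\Phi(\nu)$ tends to zero. Our results concern expected risk, and the threshold in $N_{\rm va}$ uses the Gaussian assumption. The upper bounds come from designed distributions, so they do not show that typical heterogeneity is helpful.

---

# Supplementary Material

## A Notations

We write $n=N_{\rm va}$ and $\log_+=\max\{\log,0\}$. The operator norm is $\|\cdot\|$, and $\sigma_{\min}(Z)$ is the smallest of the $\min\{i,i'\}$ singular values of an $i\times i'$ matrix $Z$. Symbols introduced inside a proof are local to that proof. Facts 1–3 are stated in Section E.

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

We have
$$\mathcal A(\theta,\mathcal D_m^{\rm tr})-\theta_m^\star=J_m(\theta-\theta_m^\star)+X_m^{{\rm tr}\top}H_m\epsilon_m^{\rm tr}.$$
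Assumptions 2 and 4 therefore give $\mathcal R(\theta)=\|\theta-\theta_0\|_W^2+\text{const}$.

Since $\|Q_m\|\le1$, we have $u^\top\Sigma_mu\le2u^\top Q_mu+2\|(I-J_m)u\|^2$. Condition on $Q_m$, and let $\hat Q=X_m^{{\rm tr}\top}X_m^{\rm tr}/N_{\rm tr}$. For MAML, $I-J_m=\alpha\hat Q$ and
$$\mathbb E\|\hat Qu\|^2\le\mathbb E[\|x\|^2(x^\top u)^2]\le3u^\top Q_mu.$$
For iMAML, $(I-J_m)^2=\hat Q^2(\hat Q+\gamma)^{-2}\preceq\hat Q/\gamma$. Taking expectations proves the claim. ∎

### B.2 Proof of Proposition 2

Almost surely, each task lies in a node containing no other task. Its inputs on that node form a multiple of an $N\times r$ Gaussian matrix, which has rank $N$. Since $B_m$ has full row rank, Assumption 1 holds.

Let $K=\mathbb E\phi\phi^\top$. Both $\|\phi\|^2$ and $\|K\|$ lie in $[1,3/2]$, which gives the trace bound. There are $i_k=\sum_{j\le k}\beta_jb^j$ nodes of depth at most $k$. The other coordinates carry trace $\sum_{j>k}\beta_jw_j$, and this bounds $\tau_{i_k}(K)$.

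Use $\beta_j\le1$ in Example 1 and $\beta_j\asymp1/j$ in Example 2. In both cases $\tau_i(K)\le Ci^{1-a}$, and hence $\lambda_i(K)\le Ci^{-a}$, with $C$ independent of $D$.

All eigenvalues of $Q_m$ and $Q$ are repeated $r$ times, so we may ignore the factor $I_r$. The top eigenvalues differ by a relative amount at most $1/2$.

In Example 1, the $i$-th task eigenvalue is $\varepsilon(i-1)^{-a}$ for $i\ge2$. The $i$-th eigenvalue of the average lies between this number and $Ci^{-a}$. This proves Assumption 3 and the bound on $\mathbb V$.

In Example 2, the nodes of depth $k$ are disjoint. The compression of $K$ to their $\beta_kb^k\asymp b^k/k$ coordinates is therefore $w_kb^{-k}I=(b^k/k)^{-a}I$, which gives $\lambda_i(K)\ge ci^{-a}$. All task eigenvalues after the first vanish, so $\mathbb V=1$. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Lemma 1

Let $x_0,\dots,x_M$ be the first rows of $\tilde X_0,\dots,\tilde X_M$, and let $S=\sum_{j=0}^Mx_jx_j^\top$. For $s>0$, put
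$$q=x_0^\top(S-x_0x_0^\top+s)^{-1}x_0\ge\|P_Mx_0\|^2/s.$$
We use a standard leave-one-out argument. The Sherman–Morrison formula and exchangeability give
$$\mathbb E\frac q{1+q}=\frac{\mathbb E\operatorname{Tr}[S(S+s)^{-1}]}{M+1}\le\frac kM+\frac{\kappa\tau_k(Q)}s .$$
For the inequality, work in the eigenbasis of $Q$ and bound the $i$-th diagonal entry by $\min\{1,S_{ii}/s\}$.

Given $P_M$ and $\Sigma_0$, the variable $\|P_Mx_0\|^2$ has mean $t_M$ and second moment at most $3t_M^2$. By the Paley–Zygmund inequality, it is at least $t_M/2$ with probability at least $1/12$. Thus
$$\mathbb P(t_M\ge2s)\le24\big(k/M+\kappa\tau_k(Q)/s\big).$$
The first claim follows with $M=200k$ and $s=200\kappa\tau_k(Q)$.

For the second claim, let $P'$ project onto the orthogonal complement of the rows of $\tilde X_1,\dots,\tilde X_M$ and $X_0^{\rm tr}$. Its range has codimension at most $MN-1$. Since $J_0P'=P'$, the operator $P'Q_0P'$ is a compression of $P_M\Sigma_0P_M$. Interlacing gives $t'_M\ge\tau_{MN}(Q_0)\ge(1-\nu)\tau_{MN}(Q)$. ∎

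### C.2 Proof of Lemma 2

All constants in this proof are absolute.

**Reduction to two tasks.** Put
$$S=P_{M-1}\Sigma_MP_{M-1},\qquad S'=P_{M-1}\Sigma_0P_{M-1},\qquad Y=\tilde X_MP_{M-1}.$$
The pair $(S,S')$ is exchangeable, and both operators have rank at least $n$. Given this pair, the rows of $Y$ are i.i.d. $\mathcal N(0,S)$.

In the pseudoinverse of the stacked $\tilde X_m$, the block belonging to task $M$ is $Y^\dagger$. Keeping only the validation noise and using the symmetry of the tasks, we get
$$E_M\ge\sigma^2M\,\mathbb E\operatorname{Tr}[S'(Y^\top Y)^\dagger].\tag{4}$$

Condition on $(S,S')$. Let $(s_i,u_i)$ be the eigenpairs of $S$ in decreasing order, completed by a basis of its kernel. Write $Y=\sum_i\sqrt{s_i}\,z_iu_i^\top$ with independent $z_i\sim\mathcal N(0,I_n)$. Define
$$\Pi=Y^\dagger Y,\qquad\Pi_{ii}=u_i^\top\Pi u_i,\qquad h_i=s_i\,\mathbb E\,u_i^\top(Y^\top Y)^\dagger u_i\in[0,\infty].$$
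Primes denote the same objects for $S'$. With the convention $0\cdot\infty=0$, let
$$o_{ij}=\langle u_i,u_j'\rangle^2,\qquad f_j=\sum_io_{ij}\sqrt{h_i},\qquad\Delta=\sum_jf_j\sqrt{h'_j}.$$

Flipping the signs of the $z_i$ preserves the law of $Y$. Hence the conditional mean of the trace in (4) is $\sum o_{ij}h_is'_j/s_i$, summed over positive eigenvalues. Average this with the expression in which $S$ and $S'$ are exchanged, and apply the AM–GM inequality. This gives
$$\mathbb E\Delta\le E_M/(\sigma^2M).\tag{5}$$
It remains to bound the conditional mean of each quantity in the lemma by a multiple of $\Delta$. We may assume $\Delta<\infty$.

By Cauchy–Schwarz, $\Pi_{ii}^2\le u_i^\top(Y^\top Y)^\dagger u_i\cdot s_i\|z_i\|^2$. Together with sign symmetry, this gives
$$h_i\ge\mathbb E\frac{\Pi_{ii}^2}{\|z_i\|^2}\ge\frac{(\mathbb E\Pi_{ii})^2}n,\qquad\mathbb E\,u_j'^\top\Pi u_j'=\sum_io_{ij}\mathbb E\Pi_{ii}\le\sqrt n\,f_j.\tag{6}$$

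**Part 1.** Since $P_M=P_{M-1}-\Pi$, we have
$$\rho:=1-t_M/t_{M-1}=\operatorname{Tr}(\Pi S')/\operatorname{Tr}S'.$$
If $y$ is the first row of $Y'$, then
$$\sqrt{nh_j'}\ge\mathbb E\Pi'_{jj}\ge\mathbb E\frac{\langle y,u_j'\rangle^2}{\|y\|^2}\ge\frac{(\mathbb E|\langle y,u_j'\rangle|)^2}{\mathbb E\|y\|^2}\ge\frac{s_j'}{2\operatorname{Tr}S'}.\tag{7}$$
Equations (6) and (7) give $\mathbb E\rho\le2n\Delta$, which proves part 1.

**Part 2.** Let $n\le2$. The Sherman–Morrison formula, applied to one column as in [4], gives
$$\Pi_{ii}=\frac{\chi g}{1+\chi g},$$
where $\chi=\|z_i\|^2$ and $g\in[0,\infty]$ is independent of $\chi$. We draw two consequences from (6).

First, $\Pi_{ii}\le(1+\chi)\min\{1,g\}$, while the event $1\le\chi\le2$ gives $h_i\ge c\,\mathbb E\min\{1,g\}^2$. Second, the density of $\chi$ is bounded below on $(0,1]$ because $n\le2$. The event $1/g\le\chi\le1$ therefore gives $h_i\ge c\,\mathbb E\log_+g$. Thus
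$$\mathbb E\Pi_{ii}^2\le Ch_i,\qquad\mathbb E\log\frac1{1-\Pi_{ii}}\le C(1+h_i).\tag{8}$$

For a unit vector $u$, let
$$d(u)=1-u^\top\Pi u=\frac{\det(Y(I-uu^\top)Y^\top)}{\det(YY^\top)}.$$
Let $\bar d(u)$ be the expected numerator divided by the expected denominator. Sign symmetry and the Cauchy–Binet formula give
$$\bar d(u)=\sum_i\langle u,u_i\rangle^2\delta_i,\qquad\delta_i=\frac{e_n((s_l)_{l\ne i})}{e_n((s_l)_l)},$$
where $e_n$ is the elementary symmetric polynomial of degree $n$. By Fact 2, $\mathbb E|\log(d(u)/\bar d(u))|\le C$ whenever $\bar d(u)>0$. Taking $u=u_i$ and using (8), we obtain
$$\log(e/\delta_i)\le C(1+h_i).\tag{9}$$
This also holds when $\delta_i=0$, since then $\Pi_{ii}=1$ and $h_i=\infty$.

Now put $d=d(u_1')$. By Markov's inequality, at least half of the weight $(o_{i1})_i$ lies on indices with $\sqrt{h_i}\le2f_1$. By (9), $\log(1/\bar d(u_1'))\le C(1+f_1)^2$, and so $\mathbb E\log(e/d)\le C(1+f_1)^2$.

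Independent random signs satisfy $\mathbb E\|\sum\pm x_i\|^4\le3(\sum\|x_i\|^2)^2$ in Hilbert space. Sign symmetry, Minkowski's inequality and (8) therefore give
$$\mathbb E(1-d)^2\le3\,\mathbb E\Big(\sum_io_{i1}\Pi_{ii}\Big)^2\le Cf_1^2.$$
By Cauchy–Schwarz,
$$\mathbb E\big[\sqrt{\log(e/d)}\ \mathbf 1\{d\le1/4\}\big]\le C(1+f_1)\min\{1,f_1\}\le Cf_1.\tag{10}$$

Let $\ell=-\log(1-\rho)$. If $\rho\le0.9$, then $\ell\le3\rho$. Suppose that $\rho>0.9$. Since $\Pi$ has rank at most two, $s_1'\ge0.45\operatorname{Tr}S'$. We bound $\ell$ in two ways.

- We have $1-\rho\ge0.45\,d$. Hence $d\le1/4$ and $\ell\le\log(e/d)$.
- Every $n$-subset of $\{2,3,\dots\}$ contains an index larger than $n$. Hence $\delta_1'\le\tau_n(S')/s_1'\le(1-\rho)/0.45$. By (9), $\ell\le\log(e/\delta_1')\le C(1+h_1')$. This is at most $Ch_1'$, because (7) gives $h_1'\ge c$.

Take the geometric mean of these two bounds and apply (10). We get
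$$\mathbb E\ell\le3\,\mathbb E\rho+Cf_1\sqrt{h_1'}\le C\Delta.$$

**Part 3.** Now $n=3$, and $S'$ has infinite rank. Write $\tau_k=\tau_k(S')$. For an index $j$ with $s'_j>0$, let $\gamma_1\ge\gamma_2\ge\gamma_3>0$ be the eigenvalues of $\sum_{i\ne j}s_i'z_i'z_i'^\top$, and put $g_l=s_j'/\gamma_l$. With an independent $x\sim\mathcal N(0,I_3)$, the Sherman–Morrison formula gives
$$\mathbb E\Pi'_{jj}=\mathbb E\frac{\sum g_lx_l^2}{1+\sum g_lx_l^2},\qquad h_j'=\mathbb E\frac{\sum g_l^2x_l^2}{(1+\sum g_lx_l^2)^2}.$$
Since $\mathbb E\gamma_3\le3\tau_1$, the first identity and (6) imply
$$\sqrt{h_j'}\ge c\min\{1,s_j'/\tau_1\}.\tag{11}$$

We claim that
$$\log(\tau_1/\tau_4)\le C(1+h_j')\qquad\text{for }j\in\{1,2\}.\tag{12}$$
Let $\bar j=3-j$. First restrict the expectation defining $h_j'$ to $|x_1|\le1$ and $(1+g_1)/g_2\le x_2^2+x_3^2\le1$. There, Cauchy–Schwarz bounds the integrand below by $1/(4(x_2^2+x_3^2))$. Hence
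$$h_j'\ge c\,\mathbb E\log_+\frac{g_2}{1+g_1}.$$
We have $\gamma_1\ge s_2'\|z'_{\bar j}\|^2$ and $\gamma_2\le\sum_{i\ge3}s_i'\|z_i'\|^2$. So with probability at least $c$, both $\gamma_1\ge s_2'$ and $\gamma_2\le6\tau_2$ hold. This gives $h_j'\ge c\log_+(s_2'/(12\tau_2))$.

Next restrict the expectation to $|x_1|,|x_2|\le1$, and put $G=g_3/(1+2g_2)$. Then
$$h_j'\ge c\,\mathbb E\frac{G^2x_3^2}{(1+Gx_3^2)^2}\ge c\,(\mathbb E\sqrt G-1).$$
With probability at least $c$, the matrix $[z'_{\bar j},z_3']$ has smallest singular value at least one. On this event $\gamma_2\ge s_3'$, so $G\ge s_3'/(3\gamma_3)$. If $u$ is a unit normal to these two columns, then
$$\gamma_3\le s_3'\langle z_4',u\rangle^2+\sum_{i\ge5}s_i'\langle z_i',u\rangle^2.$$
Jensen's inequality over the terms with $i\ge5$ gives
$$\mathbb E\sqrt G\ge c\,\mathbb E(x_1^2+\tau_4/s_3')^{-1/2}\ge c\log_+(s_3'/\tau_4).$$
Since $\tau_1=s_2'+\tau_2$ and $\tau_2\le2s_3'+\tau_4$, the two bounds on $h'_j$ prove (12).

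Let $S''=(I-\Pi)S'(I-\Pi)$ and $\ell=\log(\tau_1/\tau_1(S''))=\log(t'_{M-1}/t'_M)$. Let $S^\circ$ be $S'$ with its top eigenvalue replaced by $\min\{s_1',\tau_1\}$. Monotonicity of eigenvalues gives
$$\tau_1(S'')\ge\tau_1\big((I-\Pi)S^\circ(I-\Pi)\big)\ge\tau_1-\operatorname{Tr}(\Pi S^\circ).$$
By (6) and (11), $\mathbb E[1-e^{-\ell}]\le C\Delta$. This controls $\psi(\ell)$ on the event $\ell\le\log12$.

Suppose that $\ell>\log12$. Interlacing gives $\tau_4\le\tau_1(S'')<\tau_1/12$, so $s_2'\ge\tau_1/4$. By (11) and (12), $\ell\le Ch_j'$ for $j=1,2$. Moreover,
$$\tau_1(S'')\ge\lambda_2(S'')\ge s_2'\Big(1-\sum_{j\le2}u_j'^\top\Pi u_j'\Big),$$
so the sum exceeds $2/3$. Therefore $\psi(\ell)\le C\sum_{j\le2}\sqrt{h_j'}\,u_j'^\top\Pi u_j'$ on this event. By (6), the right side has mean at most $C\Delta$. ∎

## D Proofs for the Upper Bounds

### D.1 Proof of Lemma 3

Throughout this proof, $p=5/4$.

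**Step 1: removing the adaptation step.** The tree block of $X_m$ is $Z_m\otimes\phi(\omega_m)^\top$, where $Z_m$ is an $N\times r$ standard Gaussian matrix. A tree parameter $\theta=(\theta_v)$ with $\theta_v\in\mathbb R^r$ defines the function
$$f(\omega)=\sum_{v\ni\omega}\sqrt{w_v}\,\theta_v,\qquad\text{with}\quad\|\theta\|_{Q_T}^2=\int_0^1\|f(\omega)\|^2d\omega.$$

Let $U_m=(O_mZ_mZ_m^\top O_m^\top)^{-1/2}O_mZ_m$. Both $O_m$ and $\|X_m\|$ depend on $Z_m$ only through $Z_mZ_m^\top$. By rotation invariance, $U_m$ is a uniformly random $n\times r$ matrix with orthonormal rows, independent of $\omega_m$, $Z_mZ_m^\top$ and the shared block.

Put $\vartheta_m=(1+\|X_m\|^2)/\sigma_{\min}(Z_m)^2$. The singular values of $\mathcal T$ are dominated by those of the map $\mathcal T':g\mapsto f\in L^2$, where $\theta$ is the least-norm solution of
$$U_mf(\omega_m)=\sqrt{\vartheta_m}\,g_m,\qquad m\le M.\tag{13}$$
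By Fact 1, $\mathbb E[\vartheta_m^p\mid U,\omega]\le C$. In Steps 2–4 we set $\vartheta_m=1$ and let $g$ be standard Gaussian. Write $\Pi_m=U_m^\top U_m$.

**Step 2: a recursion.** We use the usual elimination on a Gaussian tree [17]. Fix a node $v$, and let $u$ be the sum of $\sqrt{w_{v'}}\theta_{v'}$ over its strict ancestors. The least squared norm on the subtree of $v$ that satisfies the constraints inside $v$ has the form
$$(u^\top\Gamma_vu-2u^\top\mu_v)/w_v+\text{const}.$$
At the optimum, $u+\sqrt{w_v}\theta_v=(I-\Gamma_v)u+\mu_v$.

An empty node has $\Gamma_v=0$ and $\mu_v=0$. A node containing only task $m$ has $\Gamma_v=q\Pi_m$ and $\mu_v=qU_m^\top g_m$, where
$$q=w_v\Big/\sum_{\omega_m\in v'\subseteq v}w_{v'}\in[2/3,1].$$
For any other node, let $\delta\le1/3$ be the ratio of its children's weight to its own. Minimizing over $\theta_v$ gives
$$S=\sum_{v'}\Gamma_{v'},\qquad\Gamma_v=S(S+\delta)^{-1},\qquad\mu_v=(S+\delta)^{-1}\sum_{v'}\mu_{v'},\tag{14}$$
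where the sums run over the children.

By induction and operator monotonicity, $\frac12\Pi_m\preceq\Gamma_v\preceq I$ for every task $m$ in $v$. If $v$ holds $j$ tasks, the range of $\Gamma_v$ contains $\mu_v$ and almost surely has dimension $\min\{r,jn\}$. Define $Y_v=\mathbb E_g\|\mu_v\|^2$.

**Step 3: a bound independent of the weights.** We show that, for any fixed distinct positions of the $j\ge1$ tasks in $v$,
$$\|Y_v\|_{L^p}\le C_1^j,\tag{15}$$
where $C_1$ depends only on $r$ and $n$. Define
$$\kappa_v=\|\Gamma_v^\dagger\|\ge1,\qquad\eta_v=\mu_v^\top\Gamma_v^\dagger\mu_v,\qquad\Psi_v=\max\{2,\kappa_v\}+\kappa_v\eta_v\ge\|\mu_v\|^2.$$
For a single task, $\Psi_v=2+\|g_m\|^2$.

Let $\lambda$ be the smallest positive eigenvalue of $S$ in (14). Since $\eta_{v'}=\max_u(2u^\top\mu_{v'}-u^\top\Gamma_{v'}u)$, we have $(\sum\mu_{v'})^\top S^\dagger(\sum\mu_{v'})\le\sum\eta_{v'}$. Hence
$$\kappa_v=1+\delta/\lambda,\qquad\kappa_v\eta_v\le\lambda^{-1}\sum_{v'}\eta_{v'}.$$
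If only one child $v'$ is occupied, this gives $\Psi_v\le\Psi_{v'}$.

Otherwise, let $R_{v'}$ project onto the range of $\Gamma_{v'}$, and put $\zeta=\|(\sum R_{v'})^\dagger\|$. Then $1/\lambda\le\zeta\max\kappa_{v'}$, so
$$\Psi_v\le(2+\zeta)\prod_{v'\text{ occupied}}\Psi_{v'}.\tag{16}$$
Rotating all the data of one child preserves their law and leaves $\Psi_{v'}$ unchanged. Thus the $R_{v'}$ are independent uniformly random projections, and all factors in (16) are independent.

If some $R_{v'}=I$, then $\zeta\le1$. Otherwise, all ranks are multiples of $n$ and less than $r$. If their sum exceeds $2r$, discard children until it lies in $(r,2r]$, which can only increase $\zeta$.

Represent the remaining projections as the row spaces of the blocks of one $i\times r$ Gaussian matrix $Z$. Their sum dominates $Z^\top Z/\|Z\|^2$ and has the same range, so $\zeta\le\|Z\|^2/\sigma_{\min}(Z)^2$. By (1), $|i-r|\ge2$. Since $2p<3$, Fact 1 and Hölder's inequality bound $\|\zeta\|_{L^p}$ in terms of $r$ and $n$.

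At most $j-1$ nodes have two or more occupied children. Iterating (16) and applying Jensen's inequality proves (15).

**Step 4: averaging.** Condition now only on the number $j\ge1$ of tasks in $v$. We prove by induction on $j$, for all nodes at once, that
$$\|Y_v\|_{L^p}\le Kj^{-1/2}\tag{17}$$
for a constant $K$, provided that $b$ is large.

Let $v$ have $b_v\ge b$ children, of which $s$ are occupied, with counts $j_{v'}$. Choose one task in each occupied child. Let $S_{-v'}$ be half the sum of their projections $\Pi_m$, omitting the child $v'$. By (14),
$$Y_v\le\sum_{v'}\|S_{-v'}^{-1}\|^2\,Y_{v'}.$$
Given the counts, the two factors in each term are independent.

Fix $s_0$ with $(s_0-1)n\ge r+5$. By the Gaussian representation in Step 3 and Fact 1, the least eigenvalue of a sum of $s_0-1$ such projections has a finite moment of order $-2p$. For $s\ge s_0$, split $S_{-v'}$ into groups of this size and apply Jensen's inequality. This bounds the $L^p$ norm of $\|S_{-v'}^{-1}\|^2$ by $C_2/s^2$, where $C_2$ depends only on $r$ and $n$. Given counts with $s\ge s_0$, the induction hypothesis therefore bounds the $L^p$ norm of $Y_v$ by
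$$C_2Ks^{-2}\sum_{v'\text{ occupied}}j_{v'}^{-1/2}\le C_2K/s.\tag{18}$$

For an integer $t\le\min\{j/2,\,b_v^{4/5}\}$,
$$\mathbb P(s\le t)\le\binom{b_v}t(t/b_v)^j\le e^jb^{-j/10}.$$
By (15), this event contributes at most $2^{-j}$ to $\|Y_v\|_{L^p}$ when $b$ is large.

Choose $j_1$ such that $s_0+\lceil4C_2\sqrt j\rceil\le j/2$ for all $j\ge j_1$. Choose $K\ge4$ such that (15) implies (17) for $j<j_1$. For $j\ge j_1$ there are two cases.

- **$j\le b_v^{3/2}$.** Take $t=s_0+\lceil4C_2\sqrt j\rceil$, which is admissible for large $b$. On $\{s>t\}$, the bound (18) is at most $Kj^{-1/2}/4$.
- **$j>b_v^{3/2}$.** Take $t=s_0$. By Chernoff's bound, every child holds at least $j/(2b_v)$ tasks, except with probability at most $je^{-j^{1/3}/8}$. When every child does, (18) is at most $C_2K\sqrt{2/(bj)}$. The rest of $\{s>t\}$ contributes at most $C_2K(je^{-j^{1/3}/8})^{1/p}$. For large $b$, each of these is at most $Kj^{-1/2}/4$.

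Adding $2^{-j}\le Kj^{-1/2}/4$ proves (17) in both cases.

**Step 5: summing over depths.** Restore the factors $\vartheta_m$ in (13). Then $Y_v$ is linear in $(\vartheta_m)$, with nonnegative coefficients that depend only on $(U,\omega)$. By Minkowski's inequality, (17) still holds with a larger constant.

A node of depth $k$ has $j\sim\operatorname{Bin}(M,b^{-k})$ tasks. Thus $\mathbb P(j\ge1)\le x_k$ and $\mathbb E[j^{-1}\mathbf 1\{j\ge1\}]\le2/x_k$. It follows that
$$\mathbb EY_v^q\le C\min\{x_k,x_k^{-q/2}\}\qquad\text{for }q\in\{1,p\}.$$

By Step 2, $f(\omega)=\sum_{v\ni\omega}L_v(\omega)\mu_v$, where each $L_v(\omega)$ is a product of contractions $I-\Gamma_{v'}$. Split $\mathcal T'=\sum_k\mathcal T_k$ according to the depth of $v$. Nodes of equal depth are disjoint and use disjoint coordinates of $g$. Therefore
$$\mathbb E\|\mathcal T_k\|_{2q}^{2q}\le\sum_{v\text{ of depth }k}\mathbb E(b^{-k}Y_v)^q\le C\beta_kM^{1-q}\min\{x_k^q,\,x_k^{q/2-1}\}.$$
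The triangle inequality over $k$, first with $q=1$ and then with $q=5/4$, proves both claims. ∎

### D.2 Proof of Lemma 4

The constants in this proof do not depend on $D$ or $\varepsilon$, and $M$ is large. For a random operator, write $[A]_q=(\mathbb E\|A\|_q^q/M)^{1/q}$. These norms obey Hölder's inequality, and Lemma 3 says that $[\mathcal T]_{5/2}\le CM^{-1/2}$.

**Step 1: decomposition.** Put
$$A=TT^\top,\qquad P=(I+F^\top A^{-1}F)^{-1},\qquad\mathcal H=A^{-1/2}\Xi^{1/2}.$$
The least-norm solution of $T\theta_T+F\theta_F=\xi$ is
$$\theta_F=PF^\top A^{-1}\xi,\qquad\theta_T=T^\dagger(\xi-F\theta_F).$$
The operator $\mathcal C=P^{1/2}F^\top A^{-1/2}$ is a contraction, because $\mathcal C\mathcal C^\top=I-P$. Hence
$$\|Q^{1/2}X^\dagger\Xi^{1/2}\|_2\le\|\mathcal T\|_2+\|\mathcal T\,\Xi^{-1/2}FP^{1/2}\mathcal C\mathcal H\|_2+\|\Lambda^{1/2}P^{1/2}\mathcal C\mathcal H\|_2.\tag{19}$$

**Step 2: the inverse Gram matrix.** Let $j_0=\lceil10a\rceil$. Let $v(m)$ be the largest node that contains $\omega_m$ and holds at most $j_0$ tasks. Any two of these nodes are equal or disjoint. Let $Z_{v(m)}$ stack the matrices $Z_{m'}$ of the tasks in $v(m)$. Keeping only these nodes in $A$ gives
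$$A\succeq\operatorname{diag}\big[w_{v(m)}\,\sigma_{\min}(Z_{v(m)})^2I_n\big].$$
Since $r\ge j_0N+41$, Fact 1 bounds the tenth moment of $(1+\|X_m\|^2)/\sigma_{\min}(Z_{v(m)})^2$, given the positions, by $C$.

If $v(m)$ has depth at least $k+D$, then its parent has depth at least $k$ and contains at least $j_0$ other tasks. This has probability at most $(Mb^{-k})^{j_0}$. Since $j_0>10(a-1)$, summing over $k$ gives $\mathbb Ew_{v(m)}^{-10}\le C(b^DM)^{10(a-1)}$. Therefore
$$[\mathcal H]_{20}\le C(b^DM)^{(a-1)/2}.\tag{20}$$

**Step 3: a good event.** Let $\eta=\varepsilon^{1/a}$. As in [4, 5], split the shared block into a head $h$ and a tail $t$, where the head consists of the first $r\lceil\eta M\rceil$ eigendirections. Then $\|\Lambda_t\|\le M^{-a}$ and $\operatorname{Tr}\Lambda_t\le C\eta M^{1-a}$.

Put $G=F_h\Lambda_h^{-1/2}$. Let $\Pi$ project onto all but the top $\lfloor M/4\rfloor$ eigenvectors of $A$. We show that, with probability at least $1-Ce^{-cM}$,
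$$A^{-1}\succeq cM^{a-1}\Pi,\qquad\|G\|^2\le CM,\qquad\|F_t\|^2\le CM^{1-a},\qquad\sigma_{\min}(\Pi G)^2\ge cM.\tag{21}$$

For the first bound, take the largest $k$ with $2rb^k\le M/8$. The nodes of depth at most $k$ contribute rank at most $M/8$ to $A$. The other nodes contribute trace at most $w_k\sum_m\|Z_m\|_2^2$, which is at most $CM^{2-a}$ with the stated probability. Hence $A$ has at most $M/4$ eigenvalues above $CM^{1-a}$. The second and third bounds follow from Fact 3, because each $O_m$ is a contraction.

For the last bound, let $F_m$ be the shared block of $X_m$. Condition on all $\omega_m$, $Z_m$, $F_m^{\rm tr}$ and $F_m^{\rm va}F_m^{{\rm tr}\top}$. This determines $B_m$, $A$ and $\Pi$. Let $R_m$ project onto the row space of $F_m^{\rm tr}\Lambda^{1/2}$.

Fix a unit vector $u$ in the head. The blocks of $Gu$ are conditionally independent Gaussian vectors, and block $m$ has covariance
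$$(1-\|R_mu\|^2)\,(B_mB_m^\top)^{-1}.$$
By symmetry, $\mathbb ER_m$ is diagonal with trace $N_{\rm tr}$, and each entry is repeated $r$ times. Hence $\mathbb E\|R_mu\|^2\le N_{\rm tr}/r\le1/16$. Markov's inequality shows that, with probability at least $3/4$, both $\|R_mu\|^2\le1/2$ and $\|B_m\|\le C$.

These events are independent across tasks, so at least $M/2$ of them occur, except with probability $e^{-M/8}$. In that case the conditional covariance of $\Pi Gu$ has at least $nM/2-M/4\ge M$ eigenvalues above a constant $c'$. Anderson's inequality and the chi-square tail bound give $\|\Pi Gu\|^2\ge c'M/2$, except with probability $e^{-M/16}$.

For small $\eta$, a net of the head's unit sphere with small constant mesh has at most $e^{M/32}$ points. A union bound over this net, together with $\|G\|^2\le CM$, completes the proof of (21).

**Step 4: conclusion.** Let $\mathcal G$ be the event (21). On $\mathcal G$, every $u=(u_h,u_t)$ satisfies
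$$cM\|\Lambda_h^{1/2}u_h\|^2\le2\|\Pi Fu\|^2+2\|F_t\|^2\|u_t\|^2\le CM^{1-a}\,u^\top P^{-1}u.$$
Since also $P^{-1}\succeq I$, we obtain $P\preceq C(M^{-a}\Lambda_h^{-1}\oplus I)$. This has two consequences on $\mathcal G$.

- The operator $\Lambda^{1/2}P\Lambda^{1/2}$ has norm at most $CM^{-a}$ and trace at most $C\eta M^{1-a}$.
- We have $FPF^\top\preceq C(M^{-a}GG^\top+F_tF_t^\top)$. The right side has norm at most $CM^{1-a}$, and its expected trace is at most $C\eta M^{2-a}$.

Interpolating between the norm and the trace gives
$$[\mathbf 1_{\mathcal G}\Lambda^{1/2}P^{1/2}]_{20/9}\le C\eta^{9/20}M^{-a/2},\qquad[\mathbf 1_{\mathcal G}FP^{1/2}]_{20}\le C\eta^{1/20}M^{(1-a)/2}.$$

Apply Hölder's inequality to the last two terms of (19), with exponents $\frac25+\frac1{20}+\frac1{20}=\frac12$ and $\frac9{20}+\frac1{20}=\frac12$. By (20) and $\Xi\succeq I$, the expected square of each term on $\mathcal G$ is at most $C\eta^{1/10}b^{(a-1)D}$.

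Off $\mathcal G$, the left side of (19) is at most $C\|\mathcal H\|_2$, because $XX^\top\succeq A$. By (20), its fourth moment grows at most polynomially in $M$. Since $\mathbb P(\mathcal G^c)\le Ce^{-cM}$, this contribution tends to zero. Squaring (19) and substituting $\eta=\varepsilon^{1/a}$ proves the lemma. ∎

## E Auxiliary Facts

**Fact 1 (Inverse moments).** *If $Z$ is an $i\times i'$ standard Gaussian matrix, then $\mathbb E\,\sigma_{\min}(Z)^{-s}<\infty$ for $0<s<|i-i'|+1$.*

Indeed, $\|Z^\dagger\|_2^2$ is a sum of $\min\{i,i'\}$ variables, each distributed as $1/\chi^2_{|i-i'|+1}$.

**Fact 2 (Carbery–Wright [18]).** *A nonzero polynomial $f$ of degree at most $k$ in independent standard Gaussian variables satisfies $\mathbb P(|f|\le s\|f\|_{L^2})\le Ck\,s^{1/k}$ for all $s>0$, where $C$ is an absolute constant.*

The bound does not depend on the number of variables, so it extends to $L^2$ limits of such polynomials. Together with Markov's inequality, it gives $\mathbb E|\log(f/\mathbb Ef)|\le C$ when $f\ge0$ and $k\le4$.

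**Fact 3 (Chevet's inequality and Gaussian concentration; see [19]).** *If $Y$ has $i$ independent $\mathcal N(0,S)$ rows, then $\|Y\|\le\sqrt{\operatorname{Tr}S}+2\sqrt{i\|S\|}$ with probability at least $1-e^{-i/2}$.*
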